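# Approximation schemes for movement problems with convex costs on graphs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a movement problem, pebbles lying on a graph must be relocated so that their final positions satisfy a given goal. On graphs of bounded treewidth, general algorithms have been available for minimizing the *total* distance travelled. We treat all convex costs. For every fixed goal definable in monadic second-order logic, on edge-weighted graphs of bounded treewidth, we give a polynomial-time approximation scheme for the maximum movement, for every $\ell_q$ norm of the movements, and for every ordered norm. The goal and any vertex capacities are met exactly. These schemes come from one theorem: an attainable budget on a convex energy can be met in polynomial time if distances are discounted by a factor $1+\varepsilon$. For fixed finite $q$, the exponent of the running time can be made independent of $\varepsilon$. For the maximum movement it is linear in $1/\varepsilon$, which is optimal already on trees under the Exponential Time Hypothesis. Special cases include hard-capacitated $k$-center and $k$-means on graphs of bounded treewidth.

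## 1 Introduction

A team of robots that has to form a connected network, block a passage or spread out pays for it in time and energy. This price is seldom proportional to distance. The completion time is set by the longest trip, and a robot that covers twice the distance by the same deadline may spend much more than twice the energy.

We model the environment as a graph and the robots as *pebbles* on its vertices. A problem $\psi$-$c$ asks for final positions that satisfy a goal $\psi$ and minimize a measure $c$. Typical goals are connectivity (Con), independency (Ind) and separating two terminals. The usual measures are the total distance (Sum), the maximum distance (Max) and the number of moved pebbles (Num).

On tree-like graphs, Sum is easy because pebbles that pass through the same vertex are interchangeable, so it suffices to count them. For a nonlinear measure one must also know how far each of them has come. We show that, for every convex measure, this information can be compressed to $O(\log N)$ bits per separator, where $N$ is the input size, at an arbitrarily small loss.

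*Related work.* Movement problems were introduced by Demaine et al. [2], who solved Con-Max on trees. A constant-factor approximation for Con-Max on general graphs was given in [3]. Parameterizations by the number of pebbles are studied in [4, 6].

Our starting point is the paper of Bilò, Gualà, Leucci and Proietti [1]. It solves the Sum and Num versions of Con and Ind on trees. It also approximates Ind-Max within an additive $1$ on unweighted graphs whose maximum independent sets can be found in polynomial time. Its authors ask for the complexity of Ind-Max on trees, and they propose weighted graphs and further goals, such as 2-edge-connectivity.

The closest general result is due to Bousquet et al. [5]. They minimize Sum in polynomial time for every monadic second-order (MSO) goal on unweighted graphs of bounded treewidth, with one pebble per vertex. Their algorithm relies on the interchangeability just described. The metric extensions of MSO in [7] handle separation and covering conditions, under stronger structural assumptions.

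Capacitated clustering is also a movement problem, in which clients move to centers. On graphs of bounded treewidth, capacitated $k$-median, whose cost is linear, has a folklore exact algorithm (see [10]). Uncapacitated $k$-center has a fixed-parameter approximation scheme [8], but capacitated $k$-center has none unless FPT = W[1] [9].

*Our results.* Let $\psi$ be an MSO goal and let the graph have treewidth $w$ and arbitrary positive edge lengths.

Our main result (Theorem 2) concerns any convex function $g\ge 0$ with $g(0)=0$ that can be evaluated in polynomial time. Suppose that some solution has movements $d_p$ with $\sum_p g(d_p)\le Z$. Then we find a solution with $\sum_p g(d_p/(1+\varepsilon))\le Z$, in time $f(\psi,w)N^{O(w^5/\varepsilon^2)}$. No bound on the growth of $g$ is needed. This gives a polynomial-time approximation scheme (PTAS) for all ordered norms and all $\ell_q$ norms (Theorem 3). We give faster schemes for Max (Theorem 1) and for each fixed finite $q$ (Theorem 4).

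The results cover the four goals of [1], 2-edge-connectivity, and capacitated $k$-center and $k$-means with nonuniform hard capacities. We know of no earlier PTAS on weighted graphs of bounded treewidth even for Con-Max or capacitated $k$-center.

A short reduction (Theorem 5) shows that approximation is necessary. Ind-$\ell_q$ is NP-hard on unweighted trees for every $1<q\le\infty$, which includes the case left open in [1]. Under the Exponential Time Hypothesis (ETH), our dependence on $\varepsilon$ for Max is optimal.

| Measure | Any MSO goal, treewidth $w$ | Ind on unweighted trees |
|---|---|---|
| Sum | exact in the setting of [5] | polynomial [1] |
| $\ell_q$, fixed $1<q<\infty$ | **PTAS, exponent $O(w)$** | **NP-hard** |
| Max | **PTAS, exponent $O(w^5/\varepsilon)$** | **NP-hard; no exponent $o(1/\varepsilon)$ under ETH** |
| Ordered norms; $\ell_q$ with $q$ in the input | **PTAS, exponent $O(w^5/\varepsilon^2)$** | at least as hard as Max |

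*Table 1. Known results and those proved here (in bold).*

Several ingredients have precedents.

- Paying for a trip in timed instalments is a discrete form of the Benamou–Brenier formulation of optimal transport [11].
- Rounding the states of a dynamic program on a shallow decomposition appears in [12, 13, 14], and shortcutting such a decomposition in [15].
- Lemma 3 is in the spirit of guidance systems [16], shortest-path decompositions [17] and the additive approximations for bounded pathwidth in [18]. Another tool for approximating distances at one scale is in [19].
- The reduction from ordered norms to convex costs follows [20].

Section 2 gives the definitions and Section 3 a dynamic program shared by all our algorithms. Sections 4 and 5 treat the maximum movement and convex energies. Section 6 contains the lower bounds, and Section 7 concludes.

## 2 Formal definitions

An instance consists of:

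- a connected undirected graph $G$ on $n$ vertices, with positive rational edge lengths and distance function $d$;
- pebbles $P=[k]$, with start vertices $\sigma:P\to V(G)$;
- a set $\Lambda_v\subseteq\{0,\dots,k\}$ of allowed *loads* for each vertex $v$;
- two integers $K$ and $K'$.

We write $N\ge n+k$ for its size and $w\ge1$ for a bound on the treewidth of $G$. The letter $f$ stands for computable functions.

A *goal* is an MSO formula $\psi(U)$ with one free vertex-set variable. It may quantify over edge sets and refer to vertex labels. A map $\mu:P\to V(G)$ is a (feasible) *solution* if
$$G\models\psi(\mu[P]),\qquad |\mu^{-1}(v)|\in\Lambda_v\ \text{ for all }v,\qquad |\mu[P]|\le K,$$
and at most $K'$ pebbles have $\mu(p)\ne\sigma(p)$. Thus a bound on Num can be imposed on top of any measure.

For Ind, the formula says that $U$ is independent and $\Lambda_v=\{0,1\}$. For capacitated clustering, the formula is trivial, $K$ is the number of centers and $\Lambda_v$ encodes the capacity of $v$.

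Let $d_p=d(\sigma(p),\mu(p))$. We consider the following measures.

- ***$\ell_q$ norm:*** $(\sum_p d_p^q)^{1/q}$, for rational $q\ge1$ or $q=\infty$. The extreme cases are Sum and Max.
- ***Ordered norm:*** $\sum_j\omega_jd_{(j)}$, where $d_{(j)}$ is the $j$-th largest movement and $\omega_1\ge\dots\ge\omega_k\ge0$ are part of the input.
- ***Energy:*** $\sum_p g(d_p)$, where $g:[0,\infty)\to[0,\infty]$ is convex and $g(0)=0$. Its values at rational points are assumed to be rational or $\infty$, and computable in polynomial time.

Such a function $g$ is nondecreasing, and $g(x/c)\le g(x)/c$ for $c\ge1$.

We use two standard facts. First, in time $f(w)n$ one can compute a rooted binary tree decomposition of $G$ of width at most $3w+2$ and depth $O(\log n)$ [21, 22]. We add one fixed vertex to all bags, so that they are nonempty and have size at most $b=3w+4$.

We also give each vertex $v$ its own leaf $h(v)$, whose bag contains $v$. To do so, assign $v$ to a node whose bag contains it, and split every node into an upper and a lower copy. The lower copy keeps the children. The upper copy receives a balanced binary tree of further copies, with one leaf per assigned vertex. The resulting tree $T$ is binary and has $O(\log n)$ levels. We denote its bags by $B_t$.

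Second, one can compute a deterministic bottom-up automaton with $f(\psi,w)$ states that decides whether $G\models\psi(U)$ [23, 24]. It runs on $T$, annotated with the local structure of $G$, and reads at $h(v)$ whether $v\in U$.

## 3 A dynamic program for motion problems

Fix $g$ and $\varepsilon\in(0,1]$ with $1/\varepsilon$ an integer, and put $\Theta=1+8\varepsilon$. Our proofs give ratios $1+O(\varepsilon)$, and the theorems follow by rescaling $\varepsilon$.

### 3.1 Schedules

The cost of covering a length $\ell\ge0$ in time $\lambda$ is
$$\Phi(\ell,\lambda)=\begin{cases}\lambda\, g(\ell/\lambda)&\text{if }\lambda>0,\\ 0&\text{if }\ell=\lambda=0,\\ \infty&\text{otherwise.}\end{cases}$$
Convexity of $g$ gives
$$\Phi(\ell+\ell',\lambda+\lambda')\le\Phi(\ell,\lambda)+\Phi(\ell',\lambda').\tag{1}$$
The function $\Phi$ is nondecreasing in $\ell$. By (1) with $\ell'=0$, it is nonincreasing in $\lambda$.

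A *schedule* chooses a load $n_v\in\Lambda_v$ for each vertex $v$. At $h(v)$ it creates one *positive token* for each pebble starting at $v$, and $n_v$ *negative tokens*.

The *label* of a token consists of its sign and a triple $(x,\rho,\tau)$. Here $x\in V(G)$ is its *position*, $\rho\ge0$ its *reading* and $\tau\ge0$ its *clock*. The reading represents distance not yet paid for. Tokens created at $h(v)$ start with $(v,0,0)$.

At each node of $T$, each token present takes one of two *steps*.

- It is *sent* to the parent, changing $(x,\rho,\tau)$ to some $(x',\rho',\tau')$ and keeping its sign. This step has length $\max\{0,\rho+d(x,x')-\rho'\}$ and duration $\tau'-\tau$.
- It is *paired* with a token $(x',\rho',\tau')$ of opposite sign at the same node, and both disappear. This joint step has length $\rho+\rho'+d(x,x')$ and duration $\Theta-\tau-\tau'$.

Nothing is sent from the root. A step costs $\Phi(\text{length},\text{duration})$, and a schedule costs the sum over its steps. The schedule is *valid* if the set $U=\{v:n_v>0\}$ satisfies $\psi$ and has size at most $K$, and at least $k-K'$ pairs are formed at leaves.

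**Lemma 1.** *A valid schedule of cost $C$ yields a solution with $\sum_pg(d_p/\Theta)\le C/\Theta$.*

*Proof.* Move each pebble to the vertex where the partner of its token was created. All tokens are paired, so the loads are the numbers $n_v$. Pebbles paired at leaves do not move. Hence we have a solution.

If a token created at $h(v)$ reaches the label $(x,\rho,\tau)$, its steps so far have total length at least $d(v,x)-\rho$ and total duration $\tau$. So the steps of the token of $p$ and of its partner, including the pairing, have total length at least $d_p$ and total duration $\Theta$. By (1), they cost at least $\Theta g(d_p/\Theta)$. ∎

Suppose that each node $t$ has a list $\mathcal F_t$ of multisets of labels. A schedule *obeys* the lists if, for every $t$, the multiset of labels sent from $t$ belongs to $\mathcal F_t$.

**Lemma 2.** *Given lists of at most $F$ multisets each, with labels of polynomial bit size, a cheapest valid schedule obeying them can be found in time $f(\psi,w)(FN)^{O(1)}$.*

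*Proof.* Every schedule has $2k$ tokens, so larger multisets can be discarded. For each node $t$ we tabulate the least cost of the steps in its subtree. The table is indexed by the automaton state at $t$, the number of vertices of positive load in the subtree, the number of pairs formed at its leaves, and the multiset $S\in\mathcal F_t$ sent from $t$.

At an inner node we try all combinations of entries of the children, and at $h(v)$ we try all loads $n_v$. This fixes the multiset $I$ of labels present.

The cheapest way to turn $I$ into $S$ is a minimum-cost perfect matching in a bipartite graph. One side holds the positive labels of $I$ and the negative labels of $S$, and the other side holds the rest. Edges inside $I$ represent pairings, edges between $I$ and $S$ represent sending steps, and there are no edges inside $S$. The number of pairs formed is $(|I|-|S|)/2$.

At the root we take the cheapest entry that has $S=\emptyset$, an accepting state and admissible counts. ∎

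It remains to design short lists that are obeyed by a near-optimal schedule.

### 3.2 Ascents

Let $t_0,\dots,t_r$ be a path in $T$ directed towards the root. An *ascent* along it is a sequence of vertices $x_i\in B_{t_i}$ with
$$\sum_{i=1}^r d(x_{i-1},x_i)=d(x_0,x_r).$$
Every contiguous part of an ascent is an ascent. Any $x_0\in B_{t_0}$ and $x_r\in B_{t_r}$ are joined by one: given $x_i$, the bag $B_{t_{i+1}}$ meets a shortest path from $x_i$ to $x_r$, and we choose $x_{i+1}$ there.

All our schedules are built from a solution $\mu^*$ in the same way. They use the loads of $\mu^*$ and give each pebble $p$ one of the negative tokens created at $h(\mu^*(p))$. Put $L_p=d(\sigma(p),\mu^*(p))$.

If $L_p=0$, the two tokens of $p$ are paired at their leaf at no cost. Otherwise they are paired at the lowest common ancestor $t^*$ of their leaves. We choose $x^*\in B_{t^*}$ on a shortest path from $\sigma(p)$ to $\mu^*(p)$, and fix for each token an ascent from its initial position to $x^*$. The lengths of the two ascents add up to $L_p$.

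Such a schedule is always valid, so only its labels need to be specified.

## 4 Maximum movement problems

### 4.1 Rounding distances along ascents

Rounding a reading to a multiple of $\delta$ at every node may lose $\delta$ per level of $T$. We show that a few shifted copies of $\delta\mathbb Z$ at each node make the loss independent of $n$.

Suppose that each node $t$ has a set $A_t\subseteq V(G)$ of *anchors*. An interval $I$ of indices of an ascent is *steady* if there is a vertex $a\in\bigcap_{i\in I}A_{t_i}$ for which $d(x_0,x_i)+d(x_i,a)$ is constant on $I$. Subintervals of steady intervals are steady. Put $H=6b^2$.

**Lemma 3.** *In time $f(w)N^{O(1)}$ one can compute sets $A_t$ of size at most $b(b+1)$ such that the indices of every ascent are covered by at most $H$ steady intervals.*

*Proof.* Two ascents *meet* at a node if they use the same vertex there. For an ancestor $t'$ of $t$, let $\kappa(t,t')$ be the largest number of ascents from $t$ to $t'$ no two of which meet. Then $1\le\kappa(t,t')\le b$.

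A sequence is an ascent exactly when each step lies on a shortest path to its last vertex. So $\kappa(t,t')$ can be computed by guessing the last vertices and searching, node by node, over tuples of current vertices.

For $j=1,\dots,b+1$ we define an ancestor $\mathrm{top}_j(t)$ of $t$, possibly $t$ itself. We call $t$ a *$j$-top* if $\mathrm{top}_j(t)=t$. Let $\mathrm{top}_1(t)$ be the root. For $j\ge2$ we proceed from the root downwards, writing $t^+$ for the parent of $t$:
$$\mathrm{top}_j(t)=\begin{cases}t&\text{if $t$ is a $(j-1)$-top or }\kappa(t,\mathrm{top}_j(t^+))<j,\\ \mathrm{top}_j(t^+)&\text{otherwise.}\end{cases}$$
Every node is a $(b+1)$-top. Moreover:

- **(a)** if $t$ is not a $j$-top, then $\kappa(t,\mathrm{top}_j(t))\ge j$;
- **(b)** if $t$ is a $(j+1)$-top but not a $j$-top, then $\kappa(t,\mathrm{top}_{j+1}(t^+))\le j$.

Set $A_t=\bigcup_{j=1}^{b+1}B_{\mathrm{top}_j(t)}$. We prove by downward induction on $j$ that an ascent on whose nodes $\mathrm{top}_j$ is constant is covered by at most $1+\sum_{i=j}^b(3i+2)$ steady intervals. For $j=1$ this number is at most $H$, which proves the lemma. For $j=b+1$ the ascent has a single node.

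Let $j\le b$ and let $t'$ be the common value of $\mathrm{top}_j$. Split the indices into maximal runs $I_1,\dots,I_m$ on which $\mathrm{top}_{j+1}$ is constant. The induction hypothesis covers $I_m$, so assume $m\ge2$. For $l<m$, the last index $e_l$ of $I_l$ belongs to the common $(j+1)$-top of that run. Hence $I_l$ is steady, with anchor $x_{e_l}$.

Only the last node of the ascent can be a $j$-top. By (a), there are $j$ ascents from $t_0$ to $t'$ no two of which meet. Call them *rails*.

Suppose that our ascent meets a rail first at index $i$ and last at index $i'$, and let $a\in B_{t'}$ be the end of that rail. For $i\le l\le i'$,
$$d(x_i,a)=d(x_i,x_l)+d(x_l,x_{i'})+d(x_{i'},a)\ge d(x_i,x_l)+d(x_l,a)\ge d(x_i,a).$$
So $[i,i']$ is steady, with anchor $a$.

Remove these at most $j$ intervals from $[0,e_{m-1}]$. At most $j+1$ gaps remain, and in them our ascent meets no rail.

No gap contains both $e_l$ and $e_{l+1}$. Otherwise our ascent and the rails would give $\kappa(t_{e_l},t_{e_{l+1}})\ge j+1$, contrary to (b). Each gap is therefore covered by at most two of the steady runs $I_1,\dots,I_{m-1}$. We have used at most $j+2(j+1)=3j+2$ additional intervals. ∎

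For $\delta>0$, define the *grid*
$$\Gamma_\delta(t,x)=\{0\}\cup\{z\delta-d(x,a): z\in\mathbb Z,\ a\in A_t\}.$$

**Lemma 4.** *Follow an ascent with a reading that starts at $0$ and grows by $d(x_{i-1},x_i)$ at step $i$. At each index $i$, allow any number of roundings up to grids $\Gamma_{\delta'}(t_i,x_i)$ with $\delta/\delta'$ an integer. Then the reading at index $i$ never exceeds $d(x_0,x_i)+H\delta$.*

*Proof.* Partition the indices into at most $H$ steady intervals. Consider a reference reading that is rounded only at the first index $i$ of each interval, up to $\delta\mathbb Z-d(x_i,a)$, where $a$ is the anchor of the interval. These roundings add at most $H\delta$ in total.

By steadiness, at every index $i$ the reference reading lies in $\Gamma_\delta(t_i,x_i)$, and hence in $\Gamma_{\delta'}(t_i,x_i)$. By induction, no rounding takes the actual reading above the reference. ∎

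### 4.2 Approximability of $\psi$-Max

**Theorem 1.** *For every MSO goal $\psi$, the problem $\psi$-Max on graphs of treewidth $w$ can be approximated within $1+\varepsilon$ in time $f(\psi,w)N^{O(w^5/\varepsilon)}$.*

*Proof.* If $\sigma$ is a solution, return it. Otherwise guess the optimum $L>0$ among the distances of $G$. Let $g$ be $0$ on $[0,L]$ and $\infty$ elsewhere, and put $\delta=\varepsilon L/H$.

At node $t$, allow the labels $(x,\rho,0)$ with $x\in B_t$ and $\rho\in\Gamma_\delta(t,x)\cap[0,2L]$. There are $O(b\cdot b^2\cdot H/\varepsilon)=O(b^5/\varepsilon)$ of them. Let $\mathcal F_t$ contain all multisets of these labels with multiplicities at most $k$.

Take an optimal solution, and let each token follow its ascent, rounding its reading up to the grid at every node. By Lemma 4, its labels are allowed. Sending steps have length and duration $0$. Pairings have duration $\Theta$ and length at most $L+2\varepsilon L\le\Theta L$. So the schedule costs $0$, and Lemmas 2 and 1 produce a solution with maximum movement at most $\Theta L$. ∎

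## 5 Convex energy problems

For a general $g$, logarithmically many scales can matter at once, and we cannot afford a counter for each. We combine two kinds of labels. *Fine* labels describe time, so they are shared by all scales. *Coarse* labels use the grids of Section 4 at a few scales, and they absorb the tokens left over when counters are rounded.

Let $s$ be the least integer such that $s^2$ is at least both $\log_2(11k)$ and the number of levels of $T$. Then $s^2=O(\log N)$.

For $0<\beta<1$, call an integer *$\beta$-round* if it equals $a2^j$ for integers $0\le a\le2/\beta$ and $j\ge0$. There are at most $(2/\beta+1)(\log_2k+1)$ such integers in $[0,k]$.

Any set of $m$ tokens can be brought to a $\beta$-round size by removing at most $\beta m$ of them. Indeed, if $m>2/\beta$, choose $j$ with $1/\beta<m/2^j\le2/\beta$ and round $m$ down to a multiple of $2^j$. We call this *trimming*.

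### 5.1 Fine labels

A node is a *milestone* if its depth is divisible by $s$. Let $X_t$ be the union of $B_t$ and the bag of the nearest milestone at or above $t$. Then $|X_t|\le2b$. Put $\theta=\varepsilon/s$.

Consider a token with ascent $x_0,\dots,x_r$, whose pebble has movement $L=L_p>0$. For $0\le i<r$, let $y_i=x_j$, where $t_j$ is the first milestone among $t_i,\dots,t_r$. If there is none, let $y_i=x_i$.

The *fine label* with which the token leaves $t_i$ is $(y_i,0,\tau_i)$. Its clock is defined by giving each step of length $\ell$ the duration $\theta\lceil\ell/(\theta L)\rceil$. Such a step costs at most $g(L)$ times its duration.

The positions $y_i\in X_{t_i}$ advance monotonically along the ascent. They change at most $2s$ times, since the path has at most $s$ milestones and fewer than $s$ nodes in any stretch without one. Each change rounds the clock up by less than $\theta$. Therefore
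$$\tau_i\le d(x_0,y_i)/L+2\varepsilon.\tag{2}$$
In particular, the fine labels at a node belong to a set of size $O(bs/\varepsilon)$ that does not depend on the solution.

### 5.2 Meeting an energy budget

**Theorem 2.** *Let $\psi$ be an MSO goal. Suppose we are given an instance of treewidth $w$, a convex function $g$ as in Section 2 and a rational budget $Z\ge0$. In time $f(\psi,w)N^{O(w^5/\varepsilon^2)}$ one can either report correctly that no solution has $\sum_pg(d_p)\le Z$, or find a solution with*
$$\sum_p g\Big(\frac{d_p}{1+\varepsilon}\Big)\le Z.$$

*Proof.* We may assume $Z=1$. If $Z>0$, divide $g$ by $Z$. If $Z=0$, replace the positive values of $g$ by $\infty$.

**The lists.** Put $M=2^s$ and $\beta=1/(M(s^2+1))$. For each *class* $c\ge1$, let $u_c$ be the largest distance in $G$ with $g(u_c)\le M^c/k$. Classes with $u_c=0$ will not be used.

For the other classes, let $\delta_c$ be the largest power of two, with exponent in $\mathbb Z$, that is at most $\varepsilon u_c/H$. Since $u_c$ is nondecreasing in $c$, the ratio $\delta_{c+1}/\delta_c$ is an integer.

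The *coarse labels of class $c$* at $t$ are the labels $(x,\rho,\tau)$ with
$$x\in X_t,\qquad \rho\in\Gamma_{\delta_c}(t,x)\cap[0,2u_c],\qquad\tau\in\varepsilon\mathbb Z\cap[0,4].$$
There are $O(b^5/\varepsilon^2)$ of them.

A member of $\mathcal F_t$ is formed by choosing a $\beta$-round multiplicity in $[0,k]$ for every fine label and for every coarse label of each class $c\le s$. If a label occurs in several of these groups, its multiplicities are added. There are $O(sb^5/\varepsilon^2)$ choices to make, with $2^{O(s)}$ options for each. Hence
$$|\mathcal F_t|\le2^{O(s^2b^5/\varepsilon^2)}=N^{O(w^5/\varepsilon^2)}.$$

Suppose now that a solution has $\sum_pg(L_p)\le1$. We construct a valid schedule of cost at most $1+17\varepsilon$ that obeys these lists.

**Promotions.** For a moving pebble $p$, let $c(p)$ be the least $c\ge1$ with $g(L_p)\le M^c/k$. Then $L_p\le u_c$ for all $c\ge c(p)$.

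The tokens of $p$ start out fine, that is, they use their fine labels. A token may be *promoted* just before it is sent from a node.

- A fine token with label $(x_j,0,\tau)$ is promoted to class $c(p)$. Its clock is rounded up to a multiple of $\varepsilon$ and never changes again. It keeps position $x_j$ and reading $0$ up to and including node $t_j$. After that it follows its ascent, adding each step to its reading and rounding up to the grid of its current class.
- A token of class $c$ is promoted to class $c+1$, and its reading is rounded up to the new grid.

These are coarse labels of the right class. The position lies in $X_t$, and (2) bounds the clock by $1+3\varepsilon\le4$. By Lemma 4, applied to the ascent from $x_j$ onwards, a token of class $c$ at position $y$ has reading
$$\rho\le d(x_j,y)+\varepsilon u_c\le2u_c.\tag{3}$$

We process the nodes in order of decreasing depth. The tokens about to be sent from a node are treated in stages.

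- In stage $0$, we trim the set of fine tokens with each label and promote the removed tokens. We always remove those with the smallest $c(p)$.
- In stage $c=1,2,\dots$, we trim the set of class-$c$ tokens with each label, including any just promoted, and promote the removed tokens.

The process ends, because from some stage on each stage has at most $\beta$ times as many tokens as the previous one. Afterwards all multiplicities are $\beta$-round. Later promotions do not affect the labels at nodes already processed.

**Prices.** Give a fine token of $p$ the *price* $M^{c(p)-1}/k$, and a token of class $c$ the price $M^c/k$. A paired token keeps its last price. Every promotion multiplies the price by $M$.

By the minimality of $c(p)$, the initial total price is at most
$$2\sum_p\big(g(L_p)+1/k\big)\le4.$$

Consider one node. Let $W$ be the total price of the tokens to be sent, before stage $0$. Let $W_c$ be the total price of the tokens examined in stage $c$. Let $\Delta$ be the sum of the new prices over all promotions at this node.

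Each trimming removes at most a $\beta$ fraction of a set, and removes its cheapest members. So $\Delta\le\beta M\sum_cW_c$. A token is examined once at its original price and once after each promotion, so $\sum_cW_c\le W+\Delta$. Since $\beta M=1/(s^2+1)$, we obtain $\Delta\le W/s^2$.

Nodes of equal depth handle disjoint sets of tokens. Each level therefore multiplies the total price by at most $1+1/s^2$, and the final total is at most
$$4(1+1/s^2)^{s^2}<11.\tag{4}$$
In particular, every class that is used satisfies $M^c\le11k\le2^{s^2}$, that is, $c\le s$. So the schedule obeys the lists.

**Cost.** Fix a moving pebble, with $L=L_p$. Let one of its tokens arrive at $t^*$ with label $(y,\rho,\tau)$. Let $x_j$ be its position when it was first promoted, or $x_j=y$ if it is still fine. Put $R=d(x_j,x^*)$.

The sending steps of this token cost at most $\tau g(L)$ in total. Indeed, rounding the clock up only lengthens a duration, and all steps after the first promotion have length and duration $0$. By (2) and (3),
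$$\tau+R/L\le d(x_0,x^*)/L+3\varepsilon,\qquad \rho+d(y,x^*)\le R+\varepsilon u,$$
where $u=u_c$ if the token ends in class $c$, and $u=0$ if it is fine. In both cases $g(u)$ is at most the final price of the token.

Use primes for the other token. Adding the two clock inequalities gives
$$\tau+\tau'+(R+R')/L\le1+6\varepsilon.$$
So the pairing has duration at least $(R+R')/L+2\varepsilon$, and its length is at most $R+R'+\varepsilon u+\varepsilon u'$. By (1), it costs at most
$$\frac{R+R'}{L}\,g(L)+\varepsilon g(u)+\varepsilon g(u').$$
All the steps of this pebble together cost at most $(1+6\varepsilon)g(L)+\varepsilon(g(u)+g(u'))$. Summing over the pebbles and using (4), the schedule costs at most $1+17\varepsilon$.

**The algorithm.** Apply Lemma 2 to the lists. If no valid schedule obeying them costs at most $1+17\varepsilon$, report that the budget is unattainable. Otherwise Lemma 1 gives a solution with
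$$\sum_pg\Big(\frac{d_p}{1+17\varepsilon}\Big)\le\frac{\Theta}{1+17\varepsilon}\sum_pg\Big(\frac{d_p}{\Theta}\Big)\le1.\qquad∎$$

### 5.3 Approximability of ordered and $\ell_q$ norms

**Theorem 3.** *For every MSO goal $\psi$, on graphs of treewidth $w$, any ordered norm or $\ell_q$ norm given in the input can be minimized within $1+\varepsilon$ in time $f(\psi,w)N^{O(w^5/\varepsilon^2)}$.*

*Proof.* We may assume that $\sigma$ is not a solution. Let $L_1\ge\dots\ge L_k$ be the movements of an optimal solution. We try all the guesses below and keep the best solution found.

*Ordered norms.* Let $S_j(x)$ be the sum of the $j$ largest entries of $x$. With $\alpha_j=\omega_j-\omega_{j+1}$ and $\omega_{k+1}=0$, we have $\|x\|=\sum_j\alpha_jS_j(x)$. For $y_1\ge\dots\ge y_k\ge0$, define
$$g_y(\xi)=\sum_j\alpha_j\max\{0,\xi-y_j\},\qquad C_y=\sum_j\alpha_j\,j\,y_j .$$
Every $x\ge0$ satisfies $\|x\|\le C_y+\sum_pg_y(x_p)$, with equality for $x=y$.

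Suppose that $y_j\ge L_j$ for all $j$, and apply Theorem 2 to $g_y$ with $Z=\sum_jg_y(y_j)$. It returns a solution of norm at most $(1+\varepsilon)(C_y+Z)=(1+\varepsilon)\|y\|$.

To choose $y$, let $j'$ be the largest number of the form $\lceil(1+\varepsilon)^i\rceil$ that is at most $j$. Let $y_j$ be $\max\{L_{j'},\varepsilon L_1/k\}$ rounded up to a number $L_1(1+\varepsilon)^{-i}$ with $i\ge0$ an integer. Since $j'\ge j/(1+\varepsilon)$, for every $m\le k$,
$$\sum_{j\le m}L_{j'}\le\int_0^mL_{\lceil\xi/(1+\varepsilon)\rceil}\,d\xi\le(1+\varepsilon)S_m(L).$$
Hence $\|y\|\le(1+\varepsilon)(1+2\varepsilon)\|L\|$.

The vector $y$ is determined by the distance $L_1$ and by a monotone integer sequence whose length and range are $O(\varepsilon^{-1}\log(2k/\varepsilon))$. So there are $N^{O(1/\varepsilon^2)}$ candidates.

*$\ell_q$ norms.* If $q\ge(\log_2k)/\varepsilon$, the $\ell_q$ norm is within $1+\varepsilon$ of Max, and Theorem 1 applies.

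Otherwise compute, for each distance $\xi$ in $G$, a rational number in $[\xi^q/(1+\varepsilon),\xi^q]$. Let $g$ be the lower convex envelope of these values, extended by $\infty$ beyond the diameter. Then $g(\xi)\le\xi^q$ at the distances of $G$, and $g(\xi)\ge\xi^q/(1+\varepsilon)$ everywhere.

The number $Z^*=\sum_pL_p^q$ lies between $L_1^q$ and $kL_1^q$, so we can guess $Z\in[Z^*,(1+\varepsilon)Z^*]$. Theorem 2 then gives ratio $(1+\varepsilon)^3$. ∎

### 5.4 An efficient scheme for fixed $q<\infty$

When $g$ grows polynomially, trimmed tokens can simply be made to travel fast. The coarse labels are then unnecessary.

**Theorem 4.** *For every MSO goal $\psi$ and rational $q\ge1$, the problem $\psi$-$\ell_q$ on graphs of treewidth $w$ can be approximated within $1+\varepsilon$ in time $f(\psi,w,q,\varepsilon)N^{O(w)}$.*

*Proof.* Let $g(\xi)=\xi^q$, and let $Z^*=\sum_pL_p^q$ for an optimal solution. Put
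$$\eta=\varepsilon/s^2,\qquad\gamma_t=\eta\,(s^2-\mathrm{depth}(t))\in[\eta,\varepsilon],\qquad\beta=\frac{\varepsilon\,\eta^{\lceil q\rceil}}{4s^4}.$$
A token leaves $t_i$ with position $y_i$ and reading $0$, as in Section 5.1. It is in one of two modes, and its clock is as follows.

| | fine mode | express mode |
|---|---|---|
| positive token | $\tau_i$ | $1+2\varepsilon+\gamma_{t_i}$ |
| negative token | $\tau_i+2\varepsilon$ | $\gamma_{t_i}$ |

The list $\mathcal F_t$ allows any multiplicity up to $k$ for the express labels, of which there are at most $4b$. It allows $\beta$-round multiplicities up to $k$ for the $O(bs/\varepsilon)$ fine labels. Thus $|\mathcal F_t|\le(k+1)^{4b}\,2^{Cs\log s}$, where $C$ depends only on $w,q,\varepsilon$. As $2^{Cs\log s}\le f(C)2^{s^2}$, Lemma 2 runs in the claimed time.

We assign the modes in three passes, starting with all labels fine. Each trimming removes the tokens with the smallest $L_p$.

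1. Going up $T$, trim the positive tokens sent with each fine label. A removed token becomes express at this node and above.
2. The partners of these tokens become express everywhere.
3. Going down $T$, trim the negative tokens sent with each fine label. A removed token becomes express at this node and below.

No change disturbs a multiplicity trimmed earlier, so the schedule obeys the lists. Each level of pass 1 or pass 3 affects pebbles of total energy at most $\beta Z^*$. So the pebbles that have an express label have total energy at most $2s^2\beta Z^*$.

Fix a pebble with movement $L>0$. By (2), its steps that involve no express label cost at most $(1+4\varepsilon)L^q$ in total. This includes a pairing of two fine tokens. If they are at distances $R$ and $R'$ from $x^*$, that pairing has duration at least $(R+R')/L$.

Every other step has length at most $L$ and duration at least $\eta$. For sending steps, this follows from the table: going upwards, a positive token can only switch from fine to express, and a negative token only from express to fine. In a pairing that involves an express label, the negative token is express, so the clocks add up to at most $1+4\varepsilon$.

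A pebble has at most $2s^2$ steps, so these other steps cost at most $2s^2\eta^{1-q}L^q$. The schedule therefore costs at most
$$(1+4\varepsilon)Z^*+4s^4\beta\eta^{1-q}Z^*\le(1+5\varepsilon)Z^*.$$
Lemmas 2 and 1 give a solution with $\sum_p(d_p/\Theta)^q\le Z^*$. If $q$ is not an integer, we evaluate step costs within a factor $1+\varepsilon$, which loses at most another such factor. ∎

## 6 Hardness of independency motion problems on trees

**Theorem 5.** *For every fixed $q$ with $1<q\le\infty$, finding an optimal solution of Ind-$\ell_q$ on unweighted trees is NP-hard. Unless ETH fails, Ind-Max on unweighted trees has no $(1+\varepsilon)$-approximation scheme running in time $f(\varepsilon)N^{o(1/\varepsilon)}$.*

*Proof.* We reduce from solving a system $Ax=c$ of $m$ equations over $0/1$ vectors, where $A=(a_{ji})$ is a nonnegative integer matrix written in unary.

We may assume that the first row is all ones and that all entries are positive. To arrange this, double the number of variables with dummies, add a first equation saying that exactly half of the variables are $1$, and add that equation to all the others. Put $a_j=\sum_ia_{ji}$. We may also assume $0\le c_j\le a_j$.

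**The tree.** Let $r=2m+1$. The tree contains a path $z_0,\dots,z_r$, called the *handle*. Its other vertices are covered by disjoint edges, called *dominoes*, each with a top and a bottom vertex.

Column $i$ has $a_{ji}$ dominoes of type $X$ and $a_{ji}$ of type $Y$ in row $j$. They are attached as follows.

- In row $1$, the top of the $X$-domino is adjacent to $z_0$ and to the top of the $Y$-domino.
- In row $j>1$, all tops of one type are adjacent to the bottom of one domino of the same type and column in row $j-1$.

Measure depth from $z_0$, and let the *level* of a domino be the depth of its top. Row $j$ has its $X$-dominoes at level $2j-1$ and its $Y$-dominoes at level $2j$.

Let $n_l$ be the number of dominoes at level $l$. Put $e_{2j-1}=c_j$ and $e_{2j}=a_j-c_j$, with $n_0=e_0=e_r=0$. For $l=1,\dots,r$, place $o_l=e_l+n_{l-1}-e_{l-1}$ *ordinary* pebbles on $z_{r-l}$. Place $m+1$ further pebbles on $z_r$.

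The tree has a perfect matching with as many edges as there are pebbles. So every solution puts $m+1$ pebbles on the handle and one on each domino. A domino is *up* if its top is occupied, and *down* otherwise.

**From the system to a solution.** Suppose $Ax=c$. If $x_i=1$, put the $X$-dominoes of column $i$ up and its $Y$-dominoes down. If $x_i=0$, do the opposite. Send the pebbles of $z_r$ to $z_1,z_3,\dots,z_r$.

The occupied set is independent. Exactly $e_l$ dominoes of level $l$ are up, so exactly $o_l$ vertices of depth $l$ outside the handle are occupied. Every ordinary pebble can therefore travel exactly $r$. Call the resulting vector of movements *ideal*.

**From a solution to the system.** Take a solution whose norm is at most that of the ideal vector.

Suppose that a pebble from $z_r$ ends outside the handle, at depth $l$. Then an ordinary pebble goes from some $z_j$ to some $z_i$. Swapping their destinations changes their movements from $r+l$ and $|j-i|$ to $r-i$ and $j+l$. Neither the maximum nor the sum of the two increases, so the norm does not increase. We may thus assume that the pebbles from $z_r$ fill the handle. Their sorted movements are then at least the ideal ones.

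Set $x_i=1$ exactly when the first $X$-domino of column $i$ is up. If $x_i=0$, independence forces all $X$-dominoes of the column down. If $x_i=1$, it forces all its $Y$-dominoes down. Writing $e'_l$ for the number of dominoes up at level $l$, we get
$$e'_{2j-1}\le(Ax)_j,\qquad e'_{2j}\le a_j-(Ax)_j.\tag{5}$$

Thus $\sum_le'_l\le\sum_le_l$, and the ordinary pebbles travel at least $r$ on average. Since $q>1$ and the norm is at most the ideal one, all of them travel exactly $r$. So exactly $o_l$ vertices of depth $l$ outside the handle are occupied, and induction on $l$ gives $e'_l=e_l$. Now (5) yields $Ax=c$.

**Conclusion.** Positive 1-in-3-Sat is a system of the required kind, which proves NP-hardness.

Under ETH, by sparsification [25] and the standard linear-size reduction, positive 1-in-3-Sat with $\nu$ variables and $O(\nu)$ clauses needs time $2^{\Omega(\nu)}$. Fix $m$. Split its equations evenly into $m-1$ groups, and combine each group into one equation with multipliers $1,4,16,\dots$. This preserves the solutions, because each original left-hand side is at most $3$. The resulting tree has size $N=2^{O(\nu/m)}\nu^{O(1)}$.

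With $\varepsilon=1/(2m+2)<1/r$, a $(1+\varepsilon)$-approximation decides whether the optimal maximum movement is at most $r$. A running time $f(\varepsilon)N^{o(1/\varepsilon)}$ would therefore contradict ETH for large enough $m$. ∎

## 7 Conclusions

On graphs of bounded treewidth, every MSO goal can be reached with near-optimal movement under every $\ell_q$ norm and every ordered norm. Unless P = NP, this does not extend to any minor-closed class of unbounded treewidth. Such a class contains all planar graphs, on which even finding a solution to Ind is NP-hard.

Three questions remain open. Can the exponent in Theorem 2 be reduced to $O(w/\varepsilon)$? Does a PTAS exist for every monotone symmetric norm? What can be achieved when each pebble has its own energy function?
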